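# GENERAL CONVERGENCE OF QUADRATICALLY CONVERGENT ALGORITHMS FROM ABOUT HALF OF THE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterations $z\mapsto z+M(f(z),f'(z),\dots,f^{(k)}(z))$ in which $M$ is continuously differentiable in the real sense and agrees with the Newton step up to $O(|f(z)|^2)$. We show that the least $k$ for which such an iteration can be generally convergent on the complex polynomials of degree $d\ge3$ is $\lfloor d/2\rfloor$ or $\lfloor d/2\rfloor+1$. For the affinely invariant damped Newton methods in this class it is exactly $\lfloor d/2\rfloor+1$. The upper bound comes from an explicit iteration, rational in the data and their complex conjugates. For $k\ge2$, it converges to a zero of every nonconstant polynomial of degree at most $2k-1$ from almost every starting point.

## 1. INTRODUCTION

One derivative is all that an iteration needs in order to converge quadratically near a simple zero. Convergence from a starting point chosen at random is a different matter. Newton's method has attracting cycles for an open set of cubics. Smale [11] asked whether some other purely iterative algorithm is *generally convergent*, that is, convergent to a zero for an open set of full measure of polynomials and starting points. McMullen [6] proved that no rational algorithm has this property in degree four or more. The obstruction disappears when complex conjugation is admitted.

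**Theorem (Shub and Smale [10]).** *For every $d$ there is a generally convergent purely iterative algorithm for complex polynomials of degree $d$, built from rational operations and complex conjugation.*

Their algorithm shortens the Newton step by a factor computed from all the coefficients of $f$. Kalantari's robust Newton method [5] likewise uses all $d$ derivatives. It converges from almost every point when the critical points that are not zeros are simple.

Chen [1] extended Smale's point estimates [12] to the quadratically convergent iterations $z+M(f(z),f'(z))$. One motive was the hope that a suitable $M$ would remove attracting cycles of Newton's method. Saari [8, 9] had shown, for real functions, that no iteration based on a fixed finite amount of local information works for all problems at once. Between these results lies a quantitative question: how many derivatives must $M$ be given before it can be generally convergent in degree $d$?

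There is a reason to expect that all of them are needed. The proofs in [5, 10] rest on the decrease of $|f|$ at every step, and no nontrivial iteration with $k<d$ has that property. Indeed, adding a large multiple of $(z-z_0)^d$ to $f$ leaves the step from $z_0$ unchanged and makes the next value of $|f|$ as large as we please.

We show that about half of the derivatives are nevertheless sufficient. For smooth quadratically convergent iterations we also show that about half are necessary. The two bounds differ by one derivative, and they agree for affinely invariant damped Newton methods. We know of no earlier generally convergent iteration of this form with $k<d$ and $d\ge3$.

Our algorithm does take steps that are too long. The main point is that it takes at most one of them before it reaches a region where descent is assured. This follows from two counts of zeros. A long step can start only near a cluster of $k-1$ zeros of $f''$, and a polynomial of degree less than $2k$ has only one such cluster. An orbit that returned to the cluster would have to make almost half a turn around it, and the argument principle shows that the degree is too small for that.

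The lower bounds use the familiar device of prescribing the data of $f$ along an intended cycle (cf. [8, 9]). They concern deterministic one-point iterations without memory. Random damping [13], the use of many starting points [4], and line searches are outside this class. So are the simultaneous methods of Weierstrass and Ehrlich–Aberth, which have recently been shown not to be generally convergent [7, 3].

## 2. NOTATIONS AND STATEMENTS OF THE RESULTS

Let $k\ge1$ and $U=\{u=(u_0,\dots,u_k)\in\mathbb C^{k+1}:u_1\ne0\}$. A function $M:U\to\mathbb C$ defines the iteration
$$I_f(z)=z+M\bigl(f(z),f'(z),\dots,f^{(k)}(z)\bigr),\qquad f'(z)\neq0 .$$
We use two assumptions.

- **(a)** $M$ is $C^1$ as a function of the real and imaginary parts of $u$.
- **(b)** $M(u)=-u_0/u_1+O(|u_0|^2)$ as $u_0\to0$, uniformly for $(u_1,\dots,u_k)$ in compact subsets of $\{u_1\ne0\}$.

Assumption (b) gives quadratic convergence at simple zeros. The algorithms of [1] are those with $k=1$ and $M$ holomorphic.

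**Definition.** Let $\mathcal P_d$ be the space of complex polynomials of degree $d$. We call $M$ *generally convergent in degree $d$* if there is an open set of full measure in $\mathcal P_d\times\mathbb C$ on which the iterates $I_f^n(z)$ are defined and converge to a zero of $f$.

*Remark.* No normalization of the coefficients is assumed; monic polynomials are discussed in §5. Each negative result below produces a nonempty open set of pairs $(f,z)$ whose orbits do not converge. These results therefore remain true if "of full measure" is replaced by "dense".

Put
$$a_j=\frac{u_j}{j!\,u_1}\Bigl(\frac{u_0}{u_1}\Bigr)^{j-1},\qquad j\ge2 .$$
With $u_j=f^{(j)}(z)$, the quantity in Smale's condition for an approximate zero is $\sup_{j\ge2}|a_j|^{1/(j-1)}$. We call $M$ *invariant* if
$$M(u)=-\mu(a_2,\dots,a_k)\,\frac{u_0}{u_1}\tag{2.1}$$
for some function $\mu$. Such an iteration is unchanged when $f$ is multiplied by a constant, and it commutes with affine changes of the variable (cf. [2]). If in addition $0<\mu\le1$, we call $M$ an *invariant damped Newton method*.

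**Theorem 1.** *Let $k\ge2$ and $C\ge(2k)^{200k}$, and let*
$$M(u)=-\frac{u_0}{u_1}\cdot\frac1{1+C\,(|a_2|^2+\dots+|a_k|^2)} .\tag{2.2}$$
*Let $f$ be any nonconstant polynomial of degree at most $2k-1$, and put $I_f(c)=c$ at its critical points. Then every orbit of $I_f$ converges to a zero or to a critical point of $f$. The starting points whose orbits converge to a zero form an open set of full measure in $\mathbb C$. Moreover, $M$ is generally convergent in every degree $d$ with $1\le d\le2k-1$.*

The function (2.2) is an invariant damped Newton method. It is real-analytic on $U$, and it satisfies (b) because $a_j=O(|u_0|)$. Multiple zeros and multiple critical points of $f$ are allowed.

**Theorem 2.** *Let $M$ satisfy* (a) *and* (b). *Then $M$ is not generally convergent in degree $d$ in any of the following cases:*

1. *$d\ge2k+2$;*
2. *$d\ge2k+1$ and $M$ is invariant;*
3. *$d\ge2k$, $k\ge2$, and $M$ is an invariant damped Newton method.*

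Together the two theorems give our main conclusion.

**Corollary 1.** *Let $d\ge3$, and let $k(d)$ be the least $k$ for which some $M$ satisfying* (a) *and* (b) *is generally convergent in degree $d$. Then*
$$\lfloor d/2\rfloor\le k(d)\le\lfloor d/2\rfloor+1 .$$
*If $M$ is also required to be an invariant damped Newton method, the least $k$ is $\lfloor d/2\rfloor+1$. For odd $d$ the same holds if $M$ is only required to be invariant.*

A lower bound linear in $d$ survives when either assumption is relaxed. We call a periodic point *attracting* if the real derivative of the return map has spectral radius less than one.

**Theorem 3.**

1. *Suppose that $M$ satisfies* (a) *and that $I_f$ has an attracting fixed point for at least one polynomial $f$. Then $M$ is not generally convergent in any degree $d\ge2k+3$.*
2. *Suppose that $M$ satisfies* (b), *with no continuity assumed. Then $M$ is not generally convergent in any degree $d\ge\max(3,4k-3)$.*

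**Corollary 2.** *No iteration $z+M(f(z),f'(z))$ satisfying* (b) *is generally convergent in any degree $d\ge3$.*

## 3. PROOF OF THEOREM 1

A linear polynomial is solved in one step, so let $2\le\deg f\le2k-1$. Put
$$D=2k\ge4,\qquad \varepsilon=D^{-13},\qquad\theta=D^{-16}.$$
Let $\rho(z)$ be the distance from $z$ to the nearest critical point of $f$. At a noncritical point write
$$z^+=I_f(z)=z+M_z,\qquad M_z=-\mu(z)\frac{f(z)}{f'(z)},$$
where $\mu(z)\in(0,1]$ is the damping factor in (2.2). Zeros are counted with multiplicity. By invariance, we may multiply $f$ by a constant and make affine changes of the variable whenever convenient.

For $2\le j\le k$ we have
$$\left|\frac{f^{(j)}(z)}{j!\,f'(z)}\right||M_z|^{j-1}=\mu^{j-1}|a_j|\le\frac{|a_j|}{1+C|a_j|^2}\le\frac1{2\sqrt C}.\tag{3.1}$$
Since $f''/f'$ has a pole at each critical point, the case $j=2$ shows that $M_z\to0$ there. Thus $I_f$ is continuous on $\mathbb C$.

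**Lemma 3.1.** *If $f'(z)\ne0$ and $|h|\le r\rho(z)$ with $r\le1/D$, then*
$$\left|\frac{f'(z+h)}{f'(z)}-1\right|\le2Dr,\qquad |f(z+h)-f(z)-f'(z)h|\le2Dr\,|f'(z)h| .$$

*Proof.* The quotient $f'(z+h)/f'(z)$ is the product of the factors $1+h/(z-c)$ over the critical points $c$. It differs from $1$ by at most $e^{Dr}-1\le2Dr$. The second inequality follows by integration. $\square$

The following set plays the part of the set of approximate zeros in [12]:
$$\mathcal A=\Bigl\{z:\ f'(z)\ne0,\ \ |f(z)/f'(z)|\le\rho(z)/(10D)\Bigr\}.$$

**Lemma 3.2.** (i) *If $f'(z)\neq0$ and $|M_z|\le\rho(z)/(10D)$, then*
$$|f(z^+)|\le\bigl(1-\tfrac45\mu(z)\bigr)|f(z)| .$$
(ii) *If $z\in\mathcal A$, then* (i) *applies and $z^+\in\mathcal A$.*

*Proof.* (i) Lemma 3.1 gives $|f(z^+)-(1-\mu)f(z)|\le\frac15\mu|f(z)|$.

(ii) Here $|M_z|\le\mu\rho(z)/(10D)$. Hence $|f'(z^+)|\ge(1-\mu/5)|f'(z)|$ and $\rho(z^+)\ge(1-\mu/40)\rho(z)$. Since $(1-\mu/5)(1-\mu/40)\ge1-\frac45\mu$, the ratio $|f|/(\rho|f'|)$ is no larger at $z^+$ than at $z$. $\square$

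Let $z$ be neither critical nor in $\mathcal A$; then $f(z)\neq0$. We call the step from $z$ *short* if $|M_z|\le\varepsilon\rho(z)$, and *long* otherwise. These two words will be used only for such points $z$.

We first locate the long steps. The next lemma is a quantitative form of Hurwitz's theorem, and its proof is given in the appendix.

**Lemma 3.3.** *Let $P(w)=\sum p_jw^j$ be a nonzero polynomial of degree at most $D$ with fewer than $n$ zeros in $|w|\le\theta$. Then*
$$\sum_j|p_j|\le D^{68k}\max_{j<n}|p_j| .$$

**Lemma 3.4.** *Suppose that the step from $z$ is long.*

(i) *The disk $|w-z|\le\theta\rho(z)$ contains at least $k-1$ zeros of $f''$, and at least $k+1$ zeros of $G(w)=f(w)-f(z)-f'(z)(w-z)$.*

(ii) *If the step from $z'$ is also long, then $|z'-z|\le3\theta\rho(z)$.*

*Proof.* (i) Normalize so that $z=0$, $\rho(0)=1$ and $f'(0)=1$, and write $G(w)=\sum_{j\ge2}p_jw^j$. Since $|M_0|>\varepsilon$, (3.1) gives
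$$|p_j|\le D^{13k}D^{-100k}=D^{-87k},\qquad 2\le j\le k .$$
So the first $k+1$ coefficients of $G$, and the first $k-1$ coefficients of $G''=f''$, have modulus at most $D^{2-87k}$.

On the other hand, $f'=1+G'$ vanishes somewhere on the unit circle, so $\sum j|p_j|\ge1$. For both $G$ and $G''$, the moduli of the coefficients therefore sum to at least $1/D$. Since $D^{68k}D^{2-87k}<1/D$, Lemma 3.3 gives both assertions.

(ii) The polynomial $f''$ has at most $2k-3$ zeros, so the disks given by (i) for $z$ and $z'$ must meet. Hence
$$|z-z'|\le\theta\bigl(\rho(z)+\rho(z')\bigr)\le\theta\bigl(2\rho(z)+|z-z'|\bigr).\qquad\square$$

A trajectory of the Newton flow $\dot z=-f/f'$ is mapped by $f$ into a ray (see [11]). The next lemma is a version of this fact for short steps. It is uniform in $f$ and in the number of steps, which matters because a long step can raise $|f|$ by an arbitrary factor. Its proof is also in the appendix.

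**Lemma 3.5.** *Let $z_1,\dots,z_N$ be consecutive iterates such that the steps from $z_1,\dots,z_{N-1}$ are short, where $N\ge2$. Let $\Gamma$ be the polygonal path through these points. Then $|f|$ is positive and strictly decreasing along $\Gamma$, and*
$$\left|\arg\Bigl(\frac{f(w)}{f(z_N)}-1\Bigr)\right|\le\frac1D,\qquad w\in\Gamma\setminus\{z_N\}.$$

The following lemma is the heart of the proof. It says that such a path, traced backwards from the start of a long step, cannot turn around to the direction of that step.

**Lemma 3.6.** *Let $G$ be a nonzero polynomial of degree at most $2k-1$. Suppose that $G$ has at least $k+1$ zeros in $|w|\le\theta$, and that $|G(w)|\le2D|w|^2$ for $|w|\le1/D$. Put $F(w)=w+G(w)$. Let $\Gamma$ be a simple polygonal arc starting at $0$, with $F\ne0$ and $|\arg F|\le1/D$ on $\Gamma\setminus\{0\}$. Then*
$$|\arg w|<\pi-2/D,\qquad w\in\Gamma\setminus\{0\}.$$

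*Proof.* Put $\phi=2/D=1/k$. For $0<|w|\le D^{-3}$ we have $|F(w)/w-1|\le1/(2D)$, and so $|\arg(F(w)/w)|<1/D$. The points of $\Gamma$ with $0<|w|\le D^{-3}$ therefore satisfy $|\arg w|<\phi$.

Suppose that the conclusion fails, and let $B$ be the first point of $\Gamma$ with $|\arg B|=\pi-\phi$. After a reflection in the real axis we may assume that $\arg B=\pi-\phi$. Let $A$ be the last point before $B$ with $\arg A=\phi$, and let $\Gamma'$ be the subarc from $A$ to $B$. Apart from its endpoints, $\Gamma'$ lies in the sector
$$S=\{w:\phi<\arg w<\pi-\phi\},$$
and $|w|>D^{-3}$ on $\Gamma'$. Write $[\arg h]$ for the increment of the argument of a function $h$ along $\Gamma'$. We estimate $[\arg G]$ in two ways.

On $\Gamma'$, both $F(w)$ and $-w$ are nonzero and have arguments in $[-\pi+\phi,\ \phi/2]$. This interval defines a convex cone of opening less than $\pi$. So $G=F-w$ is nonzero and lies in the same cone, whence
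$$[\arg G]<\pi .\tag{3.2}$$

On the other hand, $[\arg G]$ is the sum of $[\arg(w-\omega)]$ over the zeros $\omega$ of $G$. If $|\omega|\le\theta$, then $|\omega/w|\le D^{-13}$ on $\Gamma'$, so $|\arg(1-\omega/w)|\le\phi/2$. Since $[\arg w]=\pi-2\phi$, we get
$$[\arg(w-\omega)]\ge\pi-3\phi,\qquad|\omega|\le\theta .\tag{3.3}$$

We claim that for every $\omega\notin\Gamma'$,
$$[\arg(w-\omega)]\ge-\pi-2\phi .\tag{3.4}$$
By continuity we may assume that $\omega$ is not on the boundary of $S$. The segment $[0,A]$, the arc $\Gamma'$ and the segment $[B,0]$ form a Jordan curve. Its interior lies in $S$, hence to the left of $[0,A]$, so its winding number about $\omega$ is $0$ or $1$. It is thus enough to show that the two segments together contribute at most $\pi+2\phi$ to the increment of $\arg(w-\omega)$.

An oriented segment contributes less than $\pi$, and its contribution is positive only if $\omega$ lies to the left of its line. If $\omega\notin S$, at most one of the two contributions is positive. If $\omega\in S$, their sum is less than the increment along the whole positively oriented boundary of $S$, which is $2\pi-(\pi-2\phi)=\pi+2\phi$. This proves (3.4).

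Apply (3.3) to $k+1$ zeros of $G$, and (3.4) to the remaining ones, of which there are at most $k-2$. We obtain
$$[\arg G]\ge(k+1)(\pi-3\phi)-(k-2)(\pi+2\phi)=3\pi-(5k-1)\phi>3\pi-5>\pi .$$
This contradicts (3.2). $\square$

**Lemma 3.7.** *Every orbit contains at most one long step.*

*Proof.* An orbit never leaves $\mathcal A$ or a critical point. So if it has two long steps, we can label it so that the steps from $z_0$ and $z_N$ are long, $N\ge1$, and all steps between them are short. Normalize so that
$$z_N=0,\qquad\rho(0)=1,\qquad f'(0)=1,\qquad f(0)=b>0 .$$
Then $b\ge|M_0|>\varepsilon$, and $|z_0|\le3\theta$ by Lemma 3.4(ii).

Lemma 3.1 gives $|f'(z_0)-1|\le6D\theta$ and $|f(z_0)-b|\le4\theta$. Also $|M_{z_0}|>\varepsilon\rho(z_0)\ge\varepsilon(1-3\theta)$. Consequently each of the numbers
$$f(z_0)/b,\qquad f'(z_0),\qquad1+z_0/M_{z_0}$$
lies within $4D^{-3}\le1/(4D)$ of $1$, and so has argument of modulus less than $1/(2D)$. Since
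$$-z_1=\mu(z_0)\,b\cdot\frac{f(z_0)}{b}\cdot\frac1{f'(z_0)}\cdot\Bigl(1+\frac{z_0}{M_{z_0}}\Bigr),$$
we conclude that
$$z_1\ne0,\qquad|\arg(-z_1)|<2/D .\tag{3.5}$$
In particular $N\ge2$.

Let $\Gamma$ be the polygonal path from $z_N$ back to $z_1$, and put $F=f-b$ and $G=F-w$. By Lemma 3.5, $\Gamma$ is simple, and $F\neq0$ and $|\arg F|\le1/D$ on $\Gamma\setminus\{0\}$. By Lemmas 3.1 and 3.4(i), $G$ satisfies the hypotheses of Lemma 3.6. That lemma gives $|\arg z_1|<\pi-2/D$, contrary to (3.5). $\square$

It remains to treat the critical points. In [5] the stable sets of simple critical points are handled by a stable manifold theorem. Our map is tangent to the identity at a critical point that is not a zero, so we use the usual invariant cone argument directly.

**Lemma 3.8.** *If $f'(c)=0$ and $f(c)\ne0$, the set of points whose orbits converge to $c$ has measure zero.*

*Proof.* Normalize so that $c=0$ and $f(z)=1+z^n+O(z^{n+1})$, where $n\ge2$. The functions $a_j(z)$ are meromorphic, and $a_2$ has a pole of order $n$ at $0$. Let $L\ge n$ be the largest order of a pole of $a_2,\dots,a_k$ at $0$. Then
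$$\mu(z)=\frac{|z|^{2L}}{|z|^{2L}+C\sum_j|z^La_j(z)|^2},$$
and the denominator is smooth and positive near $0$. Hence
$$I_f(z)=z-\psi(z)\,|z|^{2L}z^{1-n},$$
with $\psi$ smooth near $0$ and $\kappa=\psi(0)>0$. Put $p=2L-n\ge2$.

The function $|z|^{2L}z^{1-n}$ is positively homogeneous of degree $p+1$, and its real derivative at $z=1$ is $\operatorname{diag}(p+1,1-n)$. So for small $r$, on the convex set $\Sigma=\{0<|z|\le r,\ |\arg z|\le r\}$, the real derivative of $I_f$ has the form
$$\mathrm{Id}+\kappa|z|^p\bigl(\operatorname{diag}(-p-1,\,n-1)+E(z)\bigr),\qquad\|E(z)\|\le\tfrac12 .$$
We also take $r$ so small that $\kappa r^p(p+1)\le1$.

Suppose that two points of $\Sigma$ differ by $\xi+i\eta$ with $|\xi|\le|\eta|$, and that their images differ by $\xi'+i\eta'$. Let $\lambda$ be the mean of $\kappa|z|^p$ on the segment joining the two points. Integration along that segment gives
$$|\xi'|\le\bigl(1-\lambda(p+1)+\lambda/\sqrt2\bigr)|\eta|\le|\eta|,\qquad|\eta'|\ge\bigl(1+\lambda(n-1)-\lambda/\sqrt2\bigr)|\eta|\ge|\eta| .$$
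Thus the condition $|\xi|\le|\eta|$ persists, and $|\eta|$ does not decrease, as long as both orbits stay in $\Sigma$.

Let $W$ be the Borel set of points whose orbits stay in $\Sigma$ and tend to $0$. By what we have just shown, $W$ meets each vertical line at most once, so it has measure zero. The same holds with $\Sigma$ replaced by $\omega\Sigma$, where $\omega^n=1$, because rotation by $\omega$ preserves the normalization.

Now let $z_m\to0$ be an orbit that never hits $0$. Then $M_{z_m}/z_m\to0$, and Lemma 3.1 gives
$$f(z_m)-f(z_{m+1})=\mu(z_m)(1+o(1)).$$
Summing from $m$ to infinity, we find that $\arg(f(z_m)-1)\to0$, that is, $\arg z_m^n\to0$. Since $z_{m+1}/z_m\to1$, the sequence $z_m/|z_m|$ converges to a single $n$th root of unity $\omega$. The orbit therefore eventually stays in $\omega\Sigma$.

So every orbit converging to $0$ enters one fixed set of measure zero. The map $I_f$ is real-analytic on the connected set $\{f'\ne0\}$, and its Jacobian tends to $1$ at $0$. It is thus a local diffeomorphism off a closed set of measure zero, and preimages of null sets are null. The lemma follows. $\square$

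*Proof of Theorem 1.* Consider an orbit $z_n$ that never hits a critical point. Either it enters $\mathcal A$, or by Lemma 3.7 its steps are eventually short. In both cases Lemma 3.2 gives
$$|f(z_{n+1})|\le\bigl(1-\tfrac45\mu(z_n)\bigr)|f(z_n)|$$
for all large $n$. So the orbit is bounded and $\mu(z_n)f(z_n)\to0$. Its accumulation points then lie in the finite set of zeros of $ff'$. The continuous function $M_z$ vanishes on that set, so $z_{n+1}-z_n\to0$, and the orbit converges to one of these points. By Lemma 3.8, almost every orbit converges to a zero of $f$.

At a zero $\zeta$ of multiplicity $m$ the functions $a_j$ are holomorphic, so $\mu(z)$ has a limit $\mu_0\in(0,1]$. Then
$$I_f(z)-\zeta=\bigl(1-\mu_0/m+o(1)\bigr)(z-\zeta).$$
Thus $\zeta$ attracts a neighborhood of itself, and its basin is open.

Finally, consider the pairs $(f,z)\in\mathcal P_d\times\mathbb C$ whose orbits converge to a simple zero. They form an open set, because $I_f(z)$ is smooth in $(f,z)$ where $f'(z)\ne0$ and simple zeros are attracting. Almost every $f$ has only simple zeros, so this set has full measure by Fubini's theorem. $\square$

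## 4. PROOFS OF THEOREMS 2 AND 3

Write $N_f(z)=z-f(z)/f'(z)$ for Newton's map, so that $N_f'=ff''/f'^2$. Put $R(u)=M(u)+u_0/u_1$. Real derivatives are denoted by $\mathrm d$.

**Lemma 4.1.** *Let $M$ satisfy* (a). *If $I_f$ has an attracting cycle of exact period two for some polynomial $f$ of degree at most $d$, then $M$ is not generally convergent in degree $d$.*

*Proof.* Take a small closed ball $V$, in a suitable norm, about one point of the cycle. We can arrange that $V$ and $I_f(V)$ are disjoint and contain no critical point, and that $I_f^2(V)$ lies in the interior of $V$. These properties persist for all nearby polynomials, and these include a nonempty open subset of $\mathcal P_d$. For such polynomials, the orbits starting in $V$ alternate between two disjoint compact sets. $\square$

For integers $p,q\ge0$ define
$$g_{p,q}(z)=(1-z)\int_0^1x^{p+1}(1-x)^q\,dx+\int_0^z(z-x)\,x^p(1-x)^q\,dx .$$

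**Lemma 4.2.** *The polynomial $g=g_{p,q}$ has degree $p+q+2$, and $g''(z)=z^p(1-z)^q$. The points $0$ and $1$ are not critical, and $N_g$ exchanges them.*

*Proof.* Differentiation gives the formula for $g''$, together with
$$g(0)=-g'(0)=\int_0^1x^{p+1}(1-x)^q\,dx,\qquad g(1)=g'(1)=\int_0^1x^p(1-x)^{q+1}\,dx .\qquad\square$$

*Proof of Theorem 2.* (1) Let $g=g_{k,k}$, which has degree $2k+2$. For small $A,B\in\mathbb C$ and $t>0$ put
$$\tilde g(z)=g(z)+A+Bz,\qquad f(z)=t\,\tilde g(z/t).$$
The derivatives $f'',\dots,f^{(k+1)}$ vanish at both $0$ and $t$. By (b), as $t\to0$ the continuous map
$$(A,B)\mapsto\bigl(I_f(0)/t,\ I_f(t)/t\bigr)$$
converges, uniformly near $(0,0)$, to the map $(A,B)\mapsto(N_{\tilde g}(0),N_{\tilde g}(1))$. The limit map takes the value $(1,0)$ at the origin. Its derivative there is the invertible linear map
$$(A,B)\mapsto\bigl(-(A+B)/g'(0),\ -A/g'(1)\bigr).$$
By invariance of the Brouwer degree, for every small $t$ there is a pair $(A,B)$, in a fixed small ball, for which $I_f(0)=t$ and $I_f(t)=0$.

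At either point of this cycle, let $u=(f,f',0,\dots,0)$ be the data of $f$. Since $N_f'=0$ there, the chain rule gives
$$\mathrm dI_f\cdot h=\mathrm dR(u)\cdot(f'h,0,\dots,0).$$
By (b), $\mathrm dR$ vanishes on $\{u_0=0\}$, and by (a) it is continuous. As $t\to0$ we have $u_0\to0$, while $u_1$ stays in a compact subset of $\mathbb C\setminus\{0\}$. So $\mathrm dI_f\to0$ at both points. The cycle is attracting for small $t$, and Lemma 4.1 applies.

(2) Let $M$ have the form (2.1). Then $\mu(a)=-M(1,1,2!\,a_2,\dots,k!\,a_k)$ is $C^1$, and $\mu(0)=1$ by (b). Write $a(z)=(a_2(z),\dots,a_k(z))$. At a noncritical point where $a(z)=0$ we have $I_f(z)=N_f(z)$ and
$$\mathrm dI_f(z)\cdot h=N_f'(z)h-\frac{f(z)}{f'(z)}\,\mathrm d\mu(0)\cdot\bigl(a'(z)h\bigr).\tag{4.1}$$
Take $f=g_{k,k-1}$, which has degree $2k+1$. Then $a(0)=a(1)=0$, so $\{0,1\}$ is a cycle of $I_f$. At $0$ the derivatives $f'',\dots,f^{(k+1)}$ all vanish, so $N_f'(0)=0$ and $a'(0)=0$. By (4.1), $\mathrm dI_f(0)=0$, and the cycle is attracting.

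(3) Now $\mu$ is real and has a maximum at $0$, so $\mathrm d\mu(0)=0$. Take $f=g_{k-1,k-1}$, which has degree $2k$. Again $a(0)=a(1)=0$, and $N_f'(0)=0$ because $k\ge2$. By (4.1) the cycle $\{0,1\}$ is attracting. $\square$

*Proof of Theorem 3.* (1) Let $\zeta$ be an attracting fixed point of $I_{f_0}$. Let $u^*$ be the data of $f_0$ at $\zeta$, and put $\Lambda=\mathrm dI_{f_0}(\zeta)$. Then $M(u^*)=0$. Since $\Lambda-\mathrm{Id}$ is invertible, $\mathrm dM(u^*)$ is onto. So for small $t>0$ there are points $u^\pm$ with $M(u^\pm)=\pm t$, and they can be chosen to tend to $u^*$ as $t\to0$.

By Hermite interpolation there is a polynomial $f$ of degree at most $2k+3$ that has data $u^+$ at $0$ and $u^-$ at $t$, and satisfies
$$f^{(k+1)}(0)=f^{(k+1)}(t)=f_0^{(k+1)}(\zeta).$$
Then $\{0,t\}$ is a cycle of $I_f$, and the derivative of its return map tends to $\Lambda^2$ as $t\to0$. Lemma 4.1 applies.

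(2) Let $g=g_{2k-2,2k-3}$ if $k\ge2$, and $g=g_{1,0}$ if $k=1$. Its degree is $\max(3,4k-3)$, and $N_g'(0)=0$. Put $f(z)=t\,g(z/t)$, and consider the disks
$$V_0=\{|z|\le K_0t^2\},\qquad V_1=\{|z-t|\le K_1t^2\}.$$
We shall choose $K_1$, then $K_0$, and finally $t$. For fixed $K_0,K_1$ and $2\le j\le k$, the orders of vanishing of $g''$ give, as $t\to0$,
$$f^{(j)}=O(t^{2k+1-2j})=o(1)\ \text{ on }V_0,\qquad f^{(j)}=O(t^{2k-2j})=O(1)\ \text{ on }V_1 .$$
The second bound does not involve $K_0$.

Let $K$ be a constant in (b) for a fixed compact neighborhood of $(g'(0),0,\dots,0)$. Whatever $K_0$ is, the vector $(f',\dots,f^{(k)})$ lies in the interior of this neighborhood on $V_0$ when $t$ is small. Moreover $N_f=t+O(t^3)$ on $V_0$. Hence
$$|I_f-t|\le|N_f-t|+K|f|^2=\bigl(K|g(0)|^2+o(1)\bigr)t^2\quad\text{on }V_0 .$$
Choose $K_1=K|g(0)|^2+1$.

On $V_1$, for small $t$, the vector $(f',\dots,f^{(k)})$ lies in the interior of a compact subset of $\{u_1\neq0\}$ determined by $K_1$. Let $K'$ be a constant in (b) for that set. Then
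$$|I_f|\le|N_f|+K'|f|^2\le K''t^2\quad\text{on }V_1,$$
with $K''$ independent of $K_0$ and $t$. Choose $K_0=K''+1$.

For a fixed small $t$ the disks are disjoint, and
$$|N_f-t|+K|f|^2<K_1t^2\ \text{ on }V_0,\qquad|N_f|+K'|f|^2<K_0t^2\ \text{ on }V_1 .$$
These strict inequalities, and the conditions under which (b) was applied, persist for all polynomials near $f$. For these polynomials the iteration maps $V_0$ into $V_1$ and $V_1$ into $V_0$, so no orbit starting in $V_0$ converges. $\square$

## 5. EXAMPLES AND DISCUSSION

For $k=2$ the iteration of Theorem 1 is
$$I_f(z)=z-\frac{4\,|f'|^2\,\overline{f'}\,f}{4|f'|^4+C\,|ff''|^2}.$$
With $C$ as in the theorem, it solves every cubic from almost every starting point. For the quartic $12g_{1,1}=1-z+2z^3-z^4$ it has the attracting cycle $\{0,1\}$, whatever the value of $C$. Here $f''$ vanishes at both points of the cycle, which is the situation that Lemma 3.4(ii) excludes in lower degree.

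The cubic $3g_{1,0}=\frac12z^3-z+1$ is the example considered in [1]. There its Newton cycle is removed by adding $f^3/(f'(1+2f^2))$ to the Newton step. The proof of Theorem 3(2), which uses $M$ only near $u_0=0$, shows that the failure returns for $z^3/(2t^2)-z+t$ when $t$ is small. It does so for every modification that uses only $f$ and $f'$ and satisfies (b).

Restricting to monic polynomials changes little. Theorem 1 applies to them as it stands. For $d\ge2k+4$, add $z^{d-k-2}(z-t)^{k+2}$ to the polynomial in the proof of Theorem 2(1). The sum is monic of degree $d$ and has the same attracting cycle. So under (a) and (b), general convergence on monic polynomials still requires $k\ge(d-3)/2$.

Theorem 1 is a statement about information, and we make no claim about efficiency. The constant $(2k)^{200k}$ is a crude one, and with it most steps are extremely small.

Two questions remain open. We have not decided which of the two values in Corollary 1 is taken by $k(d)$ in general; this depends on the degrees $d=2k$ and $d=2k+1$ outside the cases covered by Theorems 2 and 3. We also do not know whether a discontinuous $M$ satisfying (b) can be generally convergent with only about $d/4$ derivatives, as Theorem 3(2) would permit.

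## APPENDIX

*Proof of Lemma 3.3.* Let $l<n$ be the number of zeros of $P$ in $|w|\le\theta$. Write $P=cAB$, where $A$ is the monic polynomial with these zeros and $B=\prod(1-b_iw)$ with $|b_i|<1/\theta$. Then
$$\sum_j|p_j|\le|c|\,2^l(2/\theta)^{D-l}\le|c|\,(2/\theta)^D .$$
The number $c$ is the coefficient of $w^l$ in $P/B$. The Taylor coefficients of $1/B$ are dominated by those of $(1-w/\theta)^{-D}$. Hence
$$|c|\le\max_{j\le l}|p_j|\sum_{j=0}^l\binom{D+j-1}{j}\theta^{-j}\le\binom{D+l}{l}\theta^{-l}\max_{j\le l}|p_j|\le(4/\theta)^D\max_{j<n}|p_j| .$$
Finally, $(8/\theta^2)^D\le D^{34D}=D^{68k}$. $\square$

*Proof of Lemma 3.5.* Consider a short step from a point $z$, and write $\mu=\mu(z)$. Since $z\notin\mathcal A$, we have $\mu<10D\varepsilon$. By Lemma 3.1, $f(z+sM_z)\neq0$ for $0\le s\le1$, and
$$\lambda(s):=\frac{d}{ds}\log f(z+sM_z)=-\mu\,\frac{1+\vartheta_1}{1-s\mu(1+\vartheta_2)},\qquad|\vartheta_1|,|\vartheta_2|\le2D\varepsilon .$$
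It follows that $|\lambda+\mu|\le15D\varepsilon\mu$, and therefore
$$-1\le\operatorname{Re}\lambda\le-\mu/2,\qquad|\operatorname{Im}\lambda|\le15D\varepsilon\mu\le30D\varepsilon\,|\operatorname{Re}\lambda| .\tag{A.1}$$
In particular, $|f|$ is positive and strictly decreasing along $\Gamma$.

We need a better bound for $\operatorname{Im}\lambda$ at points where $f$ resembles a power of a linear function. Let $\zeta_i$ be the zeros of $f$, and let $\zeta$ be one nearest to $z$. Put
$$r=|z-\zeta|,\qquad r_i=|\zeta_i-\zeta|,\qquad\Delta(z)=\sum_{r_i>0}\min(r/r_i,\ r_i/r).$$
The triangle inequality and the choice of $\zeta$ give
$$\tfrac12\max(r,r_i)\le|z-\zeta_i|\le2\max(r,r_i).\tag{A.2}$$
We claim that
$$|\operatorname{Im}\lambda(s)|\le480\,D\varepsilon\,\mu\,\Delta(z).\tag{A.3}$$

If $\Delta>1/4$, this follows from (A.1), so suppose that $\Delta\le1/4$. Put $t_i=(z-\zeta)/(z-\zeta_i)$. Let $e_i=1$ if $r_i\le r$, and $e_i=0$ otherwise. Then $|t_i|\le1$, and $\sum|t_i-e_i|\le2\Delta$ by (A.2). With $T=\sum t_i$ and $m=\sum e_i\ge1$ we have $|T|\ge1/2$ and
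$$\sum_i\left|\frac{t_i}{T}-\frac{e_i}{m}\right|\le\frac{\sum|t_i-e_i|+|T-m|}{|T|}\le8\Delta .$$

The numbers $y_i=M_z/(z-\zeta_i)=-\mu t_i/T$ have sum $-\mu$ and modulus at most $2\mu$. Also
$$\lambda(s)=\sum_i\frac{y_i}{1+sy_i}=-\mu-\sum_i\chi(y_i),\qquad\chi(y)=\frac{sy^2}{1+sy}.$$
The function $\chi$ is real on the real axis, and $|\chi'(y)|=|1-(1+sy)^{-2}|\le6\mu$ for $|y|\le2\mu$. Comparing $y_i$ with the real number $-\mu e_i/m$, we obtain $|\operatorname{Im}\lambda|\le48\mu^2\Delta$. Since $\mu<10D\varepsilon$, this proves (A.3).

Next we bound $\Delta(z)$ in terms of $|f(z)|$ alone. Let $c$ be the leading coefficient of $f$, and put $\Phi_\zeta(x)=|c|\prod_j\max(x,r_j)$. By (A.2), $|f(z)|$ differs from $\Phi_\zeta(r)$ by a factor of at most $2^D$. So for $r_i>0$,
$$\bigl|\log|f(z)|-\log\Phi_\zeta(r_i)\bigr|\le D\log2+D\,|\log(r/r_i)| .$$
Let $\ell_\nu$ be the list of all the numbers $\log\Phi_\zeta(r_i)$, as $\zeta$ ranges over the zeros of $f$ and $i$ over the indices with $r_i>0$. This list has at most $D^2$ entries and does not depend on $z$. The last inequality gives
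$$\Delta(z)\le2\sum_\nu\exp\Bigl(-\frac{\bigl|\log|f(z)|-\ell_\nu\bigr|}{D}\Bigr).$$

Put $x_n=\log|f(z_n)|$. By (A.1), $\mu(z_n)/2\le x_n-x_{n+1}\le1$. Hence, for every real $\ell$,
$$\sum_{n=1}^{N-1}\mu(z_n)\,e^{-|x_n-\ell|/D}\le2e^{1/D}\int_{-\infty}^{\infty}e^{-|x-\ell|/D}\,dx\le6D .$$
Thus $\sum\mu(z_n)\Delta(z_n)\le12D^3$. By (A.3), the total variation of $\arg f$ along $\Gamma$ is less than $6000D^4\varepsilon$.

For $w\in\Gamma\setminus\{z_N\}$ write $f(w)/f(z_N)=e^{X+iY}$, using the continuous branch of the logarithm that vanishes at $z_N$. Then $X>0$. The bound on the total variation, combined with (A.1), gives
$$|Y|\le6000\,D^4\varepsilon\,\min(X,1).$$
Now $e^{X+iY}-1=(e^X-1)(1+\eta)$, where
$$|\eta|=\frac{|e^{iY}-1|}{1-e^{-X}}\le\frac{2|Y|}{\min(X,1)}\le12000\,D^{-9}<\frac1{5D},$$
because $D\ge4$. Therefore $|\arg(e^{X+iY}-1)|\le1/D$. $\square$
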